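# A Sharp Multimodality Limit for Log-Normal Self-Adaptation with Large Populations on the Rastrigin Function

Claude

*Autonomous unpublished manuscript*

Abstract—**The $(\mu/\mu_I,\lambda)$-ES with standard log-normal self-adaptation is shown to have a limit of multimodality on the $N$-dimensional Rastrigin function with amplitude $A$ and frequency $\alpha$. For a fixed truncation ratio $\vartheta\le1/2$ with progress coefficient $c_\vartheta$, and for $N\to\infty$, the limit lies at $\alpha^2A\simeq4\sqrt2\,c_\vartheta\sqrt N\ln N$. Above it, a mutation strength starting at $\sqrt{2\ln N}/\alpha$ or higher stagnates for $e^{\Omega(\mu)}$ generations. This holds for every starting point and every learning parameter $\tau\le c/\sqrt{\ln N}$. Below it, any prescribed accuracy is reached with high probability if $\tau\le1/\sqrt N$, the initial mutation strength is large, and $\mu$ is a large polynomial in $1/\tau$ and the number of digits required. For $\alpha^2A\ge N^{1/2+\Omega(1)}$, $\mu\ge N^{\Omega(1)}$ and $\tau\le N^{-1/4}$, no truncation ratio $\vartheta\le1/2$ avoids a stretched-exponential expected runtime from such a start. Removing the bias of the log-normal operator extends the convergence result to $\alpha^2A\le N$ for $\tau\le1/\sqrt{2N}$. All results are proved for the stochastic algorithm itself.**

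Index Terms—**Evolution Strategy, Rastrigin Function, Self-Adaptation, Lower Bound**

## I. INTRODUCTION

Evolution Strategies (ES) can locate the global optimizer of functions with exponentially many local minima. Two measures are commonly taken as the multimodality grows: the population is enlarged, and the mutation strength $\sigma$ is adapted more slowly. For the Rastrigin function, the model of Schönenberger and Beyer [2] gives population sizes that are polynomial in the amplitude $A$ and the dimension $N$. Omeradzic and Beyer [1] derived a large-population self-adaptation response (SAR). From it they obtained a learning parameter $\tau(N,\alpha,A)$ that tends to $1/\sqrt N$ as $\alpha^2A\to\infty$. This raises the question of how much multimodality can be handled by tuning $\tau$, $\mu$ and $\lambda$.

The obstacle studied here is the upward bias of the log-normal operator under arithmetic recombination [4], [5]. In [3], Omeradzic and Beyer found that this bias causes an undesired steady state on highly multimodal Rastrigin instances, and they proposed unbiased sampling as a remedy (see also [6]). The mechanism and the remedy are theirs, supported by approximate mean-value dynamics and experiments. Related rigorous results concern other settings, namely premature convergence of an elitist strategy [7], scaling-invariant functions [8], and convergence to local minima [9].

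This paper proves that the stagnation occurs, locates its onset including the leading constant, and derives a runtime lower bound that also covers very strong selection. The main tool is an SAR estimate that holds uniformly over the search space and far into the tail of the fitness distribution. Neither normality of the quality gain nor the component aggregation of [1] is assumed.

Sec. II describes the problem and the algorithm, and Sec. III collects exact identities. The theorems are stated in Sec. IV and proved in Sec. V, with the SAR estimates derived in the appendices. Sec. VI treats the expected runtime, and Sec. VII concludes.

## II. TEST FUNCTION AND EVOLUTION STRATEGY

The function to be minimized is $f(\mathbf y)=\sum_{i=1}^N[y_i^2+A(1-\cos\alpha y_i)]$. With $\mathbf x=\alpha\mathbf y$, $s=\alpha\sigma$ and $K=\alpha^2A$ one has

$$f/A=F(\mathbf x):=\sum_{i=1}^Nh(x_i),\qquad h(x):=\frac{x^2}{K}+1-\cos x. \tag{1}$$

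The multimodality is therefore described by $K$ alone.

In state $(\mathbf x,s)$, the ES samples $\lambda$ independent offspring

$$W=e^{\tau\xi-(1-b)\tau^2/2},\qquad \tilde{\mathbf x}=\mathbf x+sW\mathbf z, \tag{2}$$

where $\tau>0$, and $\xi\in\mathbb R$ and $\mathbf z\in\mathbb R^N$ are independent and standard normal. It selects the $\mu=\vartheta\lambda$ offspring with the smallest $F$. The next state $(\mathbf x',s')$ is the arithmetic mean of their pairs $(\tilde{\mathbf x},sW)$.

The *standard* operator has $b=1$ and gives Algorithm 1 of [1]. The *unbiased* operator has $b=0$, so that $\mathrm E[W]=1$.

## III. DEFINITIONS AND PRELIMINARY RESULTS

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The function $I(p):=\phi(\Phi^{-1}(p))$ is concave on $[0,1]$ and increasing on $[0,1/2]$. The progress coefficient is $c_\vartheta=I(\vartheta)/\vartheta$. For $\vartheta\le1/2$ it satisfies $c_\vartheta^2\asymp\ln(1/\vartheta)$.

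The letters $c,C$ denote positive constants that may change between lines. They may depend on the margin $\varepsilon$ below and, in Theorem 2, on $\vartheta$. Terms $o(1)$ refer to $N\to\infty$ and are uniform in all other admissible parameters.

### A. Selection

For a position $\mathbf x$ and a fitness level $q$, define

$$P(s):=\Pr[F(\mathbf x+s\mathbf z)\le q],\qquad \bar P(s):=\mathrm E[P(sW)].$$

Expectation over one offspring conditioned on $F(\tilde{\mathbf x})\le q$ is written $\mathrm E_q$.

**Lemma 1.** *Let $q$ be the $(\mu+1)$-th smallest offspring fitness. Given $q$, the selected offspring, in random order, are independent with the law underlying $\mathrm E_q$. For $0<\eta\le1/2$,*

$$\Pr[\,|\bar P(s)/\vartheta-1|>\eta\,]\le2e^{-\eta^2\mu/4}.$$

*Proof.* The fitness distribution is continuous, so the first claim is the usual conditioning property of order statistics. The value $\bar P(s)$ is the $(\mu+1)$-th smallest of $\lambda$ uniform variates. Apply Chernoff's bounds to the numbers of variates below $(1\pm\eta)\vartheta$. ∎

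### B. Exact Response Identities

Write $\partial:=s\,\partial/\partial s$, with $\mathbf x$ and $q$ held fixed. Differentiating the Gaussian density gives

$$\partial P=\mathrm E\big[(\|\mathbf z\|^2-N)\mathbf 1_{\{F\le q\}}\big],\qquad|\partial P|\le\sqrt{2NP}. \tag{3}$$

A shift of $\xi$ by $k\tau$ gives

$$\mathrm E_q[W^k]=\mathrm E[W^k]\,\bar P(se^{k\tau^2})/\bar P(s). \tag{4}$$

Equation (3) and Gaussian integration by parts give

$$\mathrm E_q\|\mathbf z\|^2-N=\partial\ln\bar P,\qquad \mathrm E_q[\xi]=\tau\,\partial\ln\bar P. \tag{5}$$

Given $q$, the SAR equals $\mathrm E_q[W]-1$. By (4), its sign under the standard operator is decided by comparing $\partial\ln\bar P$ with $-1/2$.

## IV. DYNAMICS AND CRITICAL MULTIMODALITY

The critical multimodality is defined as

$$K_c:=8\sqrt2\,H\ln H,\qquad H:=c_\vartheta\sqrt N. \tag{6}$$

For fixed $\vartheta$ one has $K_c\simeq4\sqrt2\,c_\vartheta\sqrt N\ln N$. This value depends on neither $\tau$ nor $\mu$.

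**Theorem 1 (stagnation).** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all large $N$. Let the standard operator be used with*

$$K\ge(1+\varepsilon)K_c,\quad e^{-N^{1/4}}\le\vartheta\le\tfrac12,\quad\tau^2\ln(N/\vartheta)\le c,\quad s^{(0)}\ge\sqrt{2\ln N}. \tag{7}$$

*Then, for every $\mu$, every $\mathbf x^{(0)}$, and all $T,n\ge1$:*

*(a) The probability that $s^{(g)}<\sqrt{\ln N}$ for some $g\le T$ is at most $CTe^{-c\mu}$.*

*(b) The probability that one of the first $n$ offspring has $f\le NA/2$ is at most $Cn\,e^{-c\min\{\mu,N,\tau^{-2}\}}$. This remains true with restarts that keep $\mu,\lambda,\tau$ and satisfy (7).*

*(c) If $\tau\le1/\sqrt N$, the probability that $\|\mathbf x^{(g)}\|\le\sqrt{N\ln N}/(e^2\mu)$ for some $1\le g\le T$ is at most $CTe^{-c\min\{\mu,N\}}$.*

The bound in (a) becomes stronger as the population grows. The parental centroid may lie near the optimizer when $\mu$ is very large, but (c) shows that it also keeps a residual distance.

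**Theorem 2 (convergence).** *Fix $\varepsilon\in(0,1)$ and $\vartheta\in(0,1/2]$, and let $N$ be large. Assume one of the following:*

*(i) the standard operator, $1\le K\le(1-\varepsilon)K_c$ and $\tau\le1/\sqrt N$;*

*(ii) the unbiased operator, $1\le K\le N$ and $\tau\le1/\sqrt{2N}$.*

*Let $\mu\ge\tau^{-24}$ and $s^{(0)}\ge\mu^{1/3}\|\mathbf x^{(0)}\|$. Then, with probability at least $1-\mu^{-1/10}$,*

$$\|\mathbf x^{(g)}\|\le s^{(g)}\le s^{(0)}e^{-c\tau^3g}\qquad\text{for all }g\le\mu^{1/7}. \tag{8}$$

*In case (i), $\tau^3$ may be replaced by $\tau^2$.*

The runtime experiments of [1] use $\sigma^{(0)}=\sigma^*_{\varphi_0}\|\mathbf y^{(0)}\|/N$, where $\sigma^*_{\varphi_0}\simeq(8N)^{1/4}(c_\vartheta\mu)^{1/2}$. Since $\mu\ge N^{12}$, this rule meets the initial condition of Theorem 2 for every $\mathbf y^{(0)}\ne\mathbf 0$. Under this rule, (8) reduces the initial distance by a factor $\exp(-c\mu^{1/56})$. Gaining $k$ digits thus takes a number of evaluations polynomial in $1/\tau$ and $k$. The exponents have not been optimized.

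Together, the theorems show that the constant in (6) is sharp for fixed $\vartheta$.

## V. SELF-ADAPTATION

### A. Self-Adaptation Response

The first estimate concerns a narrow range of mutation strengths at an arbitrary position. Assume (7). Choose $\delta>0$ small in terms of $\varepsilon$, and set

$$s_j:=e^{j\delta}\sqrt{2\ln H},\qquad\kappa:=2s^2/K.$$

Since $0.79\sqrt N\le H\le CN^{5/8}$, one has $s_3\ge\sqrt{\ln N}$ and $s_5\le\sqrt{2\ln N}$ for large $N$. For $s\in[s_1,s_7]$, (6) and (7) give

$$\sqrt{2N}\,\kappa\le\frac{e^{14\delta}}{2(1+\varepsilon)c_\vartheta}\le\frac{1/2-\varepsilon/5}{c_\vartheta},\qquad s^3e^{-s^2/2}\le H^{-1-\delta}. \tag{9}$$

Define

$$\ell_i:=\frac{2sx_i}K,\quad D^2:=\|\boldsymbol\ell\|^2+\frac N2,\quad\rho:=\frac{\|\boldsymbol\ell\|^2}{D^2},\quad u:=\frac{\|\mathbf x\|^2/K+N(1+\kappa/2)-q}{D}.$$

**Lemma 2.** *Uniformly for $s\in[s_1,s_7]$, $\mathbf x\in\mathbb R^N$ and $-1\le u\le U:=3\sqrt{\ln(N/\vartheta)}$,*

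$$P=(1+o(1))\Phi(-u),\qquad \partial P=\phi(u)\Big(u\rho-\frac{N\kappa}D\Big)+o(1)(1+u^2\rho)\Phi(-u). \tag{10}$$

The proof is in Appendix A. The two main terms of $\partial P$ correspond to the two selection terms of the SAR in [1, (31)].

The second estimate concerns all mutation strengths at $\mathbf x=\mathbf 0$. For a scalar standard normal $z$, set

$$d(s):=\partial\,\mathrm E[h(sz)]=\kappa+s^2e^{-s^2/2},$$

$$v(s):=\mathrm{Var}[h(sz)]=\tfrac12\kappa^2+\tfrac12(1-e^{-s^2})^2+\kappa s^2e^{-s^2/2}, \tag{11}$$

and $a(s):=\sqrt N\,d(s)/\sqrt{v(s)}$. Note that $\sqrt v\asymp\kappa+\min\{s^2,1\}$.

**Lemma 3.** *Let $\mathbf x=\mathbf 0$ and $1\le K\le N$. Uniformly in $s>0$ and $q$,*

$$\partial P=-a(s)\,[I(P)+o(1)],\qquad a\ge\frac{c\ln N}{\sqrt N},\qquad|\partial\ln a|\le C\ln N. \tag{12}$$

The proof is in Appendix B.

### B. Stagnation Above the Critical Value

This subsection proves Theorem 1. Choosing the constant in (7) small in terms of $\delta$ ensures $\tau^2\le\delta$ and

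$$\Pr[|\tau\xi|>\delta/2]\le2e^{-\delta^2/(8\tau^2)}\le(\tau^2\vartheta/N)^2. \tag{13}$$

**Step 1: selection is weaker than the bias.** Fix $\mathbf x$, $s\in[s_3,s_5]$, and $q$ with $|\bar P(s)/\vartheta-1|\le\delta$. In this step, $C$ denotes absolute constants.

Consider a point of $[s_1,s_7]$ at which $P\le3/5$. Lemma 2 and monotonicity in $q$ imply $u\ge-1$. If $u>U$, they imply $P\le(\vartheta/N)^4$, and then $|\partial P|\le\vartheta/N$ by (3). Otherwise (10) applies. In both cases $|\partial P|\le C$.

By (13) and $\bar P(s)\le(1+\delta)/2$, some point of $[s_1,s_7]$ has $P\le1/2+\delta$. The interval has logarithmic length $6\delta$. By continuity, $P\le1/2+C\delta<3/5$ on the whole interval.

The term $u\rho\phi(u)$ in (10) is handled in three cases.

- For $u\ge1$, it is at least $u^2\rho\,\Phi(-u)$ and absorbs the error proportional to $u^2\rho$.
- For $0\le u\le1$, it is nonnegative.
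- For $u<0$, the bound on $P$ gives $|u|\le C\delta$, so the term is at least $-C\delta P$.

Moreover, $\phi(u)=I(\Phi(-u))=(1+o(1))I(P)$ and $N\kappa/D\le\sqrt{2N}\kappa$. Thus (9) gives, throughout $[s_1,s_7]$,

$$\partial P\ge-\Big(\frac12-\frac\varepsilon5+o(1)\Big)\frac{I(P)}{c_\vartheta}-C\delta P-\frac\vartheta N. \tag{14}$$

Now average over $W$. Concavity of $I$ handles the first term, and (3) and (13) handle values outside $[s_1,s_7]$. It follows that (14) holds for $\bar P$ on $[s_2,s_6]$, with $2\vartheta/N$ as the last term.

If $\bar P\ge(1-2\delta)\vartheta$, then $I(\bar P)/\bar P\le c_\vartheta/(1-2\delta)$. For small $\delta$ this yields

$$\partial\ln\bar P\ge-\tfrac12+\tfrac\varepsilon6\qquad\text{wherever }\bar P\ge(1-2\delta)\vartheta\text{ in }[s_2,s_6]. \tag{15}$$

From any point with $\bar P\ge(1-\delta)\vartheta$, inequality (15) can therefore be integrated forward within $[s_2,s_6]$ over a logarithmic length $\tau^2$. Starting at $s$ gives

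$$\bar P(se^{\tau^2})\ge\bar P(s)\,e^{-(1/2-\varepsilon/6)\tau^2}.$$

Also $\bar P(se^{-\tau^2})\le\bar P(s)e^{\tau^2/2}$, since otherwise integration from $se^{-\tau^2}$ to $s$ gives a contradiction. By (4),

$$\mathrm E_q[W]\ge1+\varepsilon\tau^2/6,\qquad\mathrm E_q[W^{-1}]\le1+2\tau^2. \tag{16}$$

**Step 2: an exponential potential.** For $0<\theta\le1$ and $W>0$,

$$e^{-\theta(W-1)}\le1-\theta(W-1)+2\theta^2(W+W^{-1}-2)+\theta W\mathbf 1_{\{W>2\}}.$$

For $W\le2$ this follows from $e^y\le1+y+y^2$ on $[-1,1]$. For $W>2$ the right side exceeds one.

By (13) and the Cauchy–Schwarz inequality, $\mathrm E_q[W\mathbf 1_{\{W>2\}}]\le C\tau^2/N$. For $\theta\le\theta_0:=\varepsilon/100$, (16) then gives

$$\mathrm E_q[e^{-\theta(W-1)}]\le1-\theta\tau^2\big(\varepsilon/12-4\theta-C/N\big)\le1.$$

Set $V(s):=\exp(-\theta_0\mu s/s_5)$. Applying Lemma 1 with $\theta=\theta_0s/s_5$ yields

$$\mathrm E[V(s')\mid q]\le V(s) \tag{17}$$

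for all $\mathbf x,s,q$ considered in Step 1.

**Step 3: many generations.** This is an exponential drift argument in the manner of Hajek [10]. Call a generation *regular* if $|\bar P(s)/\vartheta-1|\le\delta$ and $s'\ge e^{-\delta}s$.

The number of offspring with $\tau\xi<-\delta/2$ is binomial with mean at most $\mu/N$. It reaches $\delta\mu/4$ with probability at most $(4e/(\delta N))^{\delta\mu/4}$. Otherwise,

$$s'/s\ge(1-\delta/4)e^{-\delta/2}\ge e^{-\delta}.$$

With Lemma 1, a generation is therefore regular with probability at least $1-3e^{-c\mu}$, in every state.

Stop the process when $s<s_3$. Let $Z_g$ be $V$ of the stopped process if all its generations so far were regular, and zero otherwise. Initially $Z_0\le V(s_4)$. A regular generation that starts above $s_5$ ends above $s_4$, and on $[s_3,s_5]$ inequality (17) applies. Hence

$$\mathrm E[Z_{g+1}]\le\mathrm E[Z_g]+V(s_4).$$

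Restarts add at most another $V(s_4)$ per generation. Since $V(s_4)/V(s_3)=e^{-c\mu}$, Markov's inequality proves (a).

For (b), suppose $s\ge\sqrt{\ln N}$ and $W\ge1/2$. Given $W$, the variables $\cos\tilde x_i$ are independent with means at most $1/4$. Hoeffding's inequality gives $\Pr[F\le N/2]\le e^{-N/32}$. In addition, $\Pr[W<1/2]\le e^{-1/(5\tau^2)}$. The first $n$ offspring belong to at most $n$ generations, so (a) and a union bound prove (b).

For (c), suppose $s\ge\sqrt{\ln N}$ and condition on a value $q$ with $\bar P(s)\ge\vartheta/2$. Since $\mathrm E[W^{-N}]\le e^{N/2}$, each selected offspring has density at most $(2/\vartheta)(e/(2\pi s^2))^{N/2}$. By independence, the density of their mean is at most $\mu^N$ times this bound. A ball of radius $r$ has volume at most $(2\pi er^2/N)^{N/2}$. Taking $r=s\sqrt N/(e^2\mu)$ gives

$$\Pr[\|\mathbf x'\|\le r\mid q]\le2e^{-N}/\vartheta.$$

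Lemma 1, (a) and a union bound complete the proof. ∎

### C. Convergence Below the Critical Value

This subsection proves Theorem 2. Lemma 3 applies in both cases, because $K_c\le N$ for large $N$.

**Step 1: the smallest signal.** In case (i),

$$\inf_{s>0}a(s)\ge\frac{1+\varepsilon/2}{2c_\vartheta}. \tag{18}$$

Indeed, if $s\le1$ or $\kappa\ge N^{-1/4}$, then $a\ge cN^{1/4}$ by (11). Otherwise $v\le1/2+o(1)$, and there are two ranges. For $1\le s^2\le(1-\varepsilon/4)\ln N$, one has $d\ge N^{-1/2+\varepsilon/8}$, so $a\to\infty$. For larger $s$,

$$a\ge(1-o(1))\sqrt{2N}\,\kappa\ge(1-o(1))\frac{1-\varepsilon/4}{2c_\vartheta(1-\varepsilon)},$$

which proves (18).

**Step 2: the response at the optimizer.** Let $\mathbf x=\mathbf 0$ and $|\bar P(s)/\vartheta-1|\le\eta$, where $\eta$ is a small constant. Put $J:=\mathrm E[I(P(sW))]$.

For $|\xi|\le\ln N$ and $0\le t\le\tau^2$, (12) gives $a(se^tW)=(1+o(1))a(s)$. By (3), $P(se^tW)=P(sW)+o(1)$, and larger $|\xi|$ contribute $o(a)$ to $\partial\bar P$. Therefore

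$$\partial\bar P(se^t)=-a(s)\,[J+o(1)],\qquad0\le t\le\tau^2. \tag{19}$$

By (3), the map $\xi\mapsto P(sW)$ is $\sqrt2$-Lipschitz. Its mean lies in $[\vartheta/2,3/4]$. It therefore takes a value in $[\vartheta/4,7/8]$ on a bounded interval depending only on $\vartheta$, which implies $J\ge c$. If $a(s)\le N^{1/4}$, the map varies by $o(1)$ on $|\xi|\le\ln N$, and then $J=I(\bar P(s))+o(1)$.

Define

$$\Gamma:=-\partial\ln\bar P(s),\qquad\Lambda:=\mathrm E_q[W],\qquad\gamma:=\mathrm E_q[z_1^2].$$

Equations (4), (5) and (19) give

$$\Gamma\ge ca(s),\qquad\ln\Lambda=\tau^2\big[b/2-(1+o(1))\Gamma\big],\qquad\gamma=1-\Gamma/N. \tag{20}$$

In case (i), $\Gamma\ge1/2+\varepsilon/5$ for small $\eta$. This follows from (18) if $a\le N^{1/4}$, and from $\Gamma\ge ca$ otherwise. In case (ii), $\Gamma\ge c/\sqrt N\ge c\tau$. Thus

$$\ln\Lambda\le-c\tau^2\ \text{ in case (i)},\qquad\ln\Lambda\le-c\tau^3\ \text{ in case (ii)}. \tag{21}$$

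A lower bound on $\Lambda$ is also needed. In case (i), Jensen's inequality and (5) give $\ln\Lambda\ge-\tau^2\Gamma\ge-\Gamma/N$. In case (ii), $\ln\Lambda\ge-\Gamma/N$ follows from (20) and $\tau^2\le1/(2N)$. Consequently,

$$\Lambda\ge e^{\gamma-1}\ge\max\{\gamma,1/e\}. \tag{22}$$

**Step 3: nearby positions.** Let $\mathbf p:=\mathbf x/s$ and $\varrho:=\|\mathbf p\|\le1$. Move the parent along $t\mathbf x$, $0\le t\le1$, and consider the expectation of a fixed function $G(W,\tilde{\mathbf x})$. Its first and second derivatives in $t$ are obtained by inserting the factors

$$\frac{\mathbf p\cdot\mathbf z}W\qquad\text{and}\qquad\frac{(\mathbf p\cdot\mathbf z)^2-\varrho^2}{W^2}.$$

The second factor has $L^2$-norm at most $C\varrho^2$. If $G$ has bounded second moment along the segment, the first-order Taylor expansion therefore has error $O(\varrho^2)$.

Apply this to $\mathbf 1_{\{F\le q\}}$ multiplied by $1$, by $W$, and by $\mathbf n\cdot\tilde{\mathbf x}/s$ for an arbitrary unit vector $\mathbf n$. At $t=0$, the event $F\le q$ is invariant under permutations and sign changes of $\mathbf z$. Hence $\bar P$ differs by $O(\varrho^2)$ from its value at $\mathbf x=\mathbf 0$. If $|\bar P/\vartheta-1|\le\eta/2$ and $\varrho$ is small, the same symmetry gives

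$$\mathrm E_q[W]=\Lambda+O(\varrho^2),\qquad\big\|\mathrm E_q[\tilde{\mathbf x}/s]-\gamma\mathbf p\big\|=O(\varrho^2). \tag{23}$$

Here $\Lambda$ and $\gamma$ are those of Step 2, for the same $s$ and $q$.

**Step 4: many generations.** Put $\Delta:=\mu^{-1/3}$ and suppose $\varrho^2\le\Delta$. By Lemma 1, the condition on $\bar P$ fails with probability at most $2e^{-c\mu}$. When it holds, $\mathrm E_q[W^2]\le C$ and $\mathrm E_q\|\tilde{\mathbf x}/s\|^2\le CN$. By Chebyshev's inequality, both selected means are then within $\Delta$ of their expectations, except with probability $CN\mu^{-1/3}$.

Outside these exceptional events, (22) and (23) give

$$s'/s=\Lambda+O(\Delta),\qquad\varrho'\le\frac{\gamma\varrho+C\Delta}{\Lambda-C\Delta}\le\varrho+C'\Delta.$$

Initially $\varrho\le\Delta$. For $g\le\mu^{1/7}$, induction gives $\varrho^{(g)}\le C\mu^{-4/21}$, so the condition $\varrho^2\le\Delta$ persists. Since $\Delta\le\tau^8$, (21) yields (8). Finally, $N\le\mu^{1/12}$, so the total failure probability is at most $C\mu^{1/7+1/12-1/3}\le\mu^{-1/10}$. ∎

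## VI. EXPECTED RUNTIME

The critical value can be raised by decreasing $\vartheta$, but it grows only slowly. This gives a bound over all $\vartheta\le1/2$.

Let $E_r$ be the expected number of evaluations until an offspring has $f\le NA/2$. Restarts with the same $\mu,\lambda,\tau$ are allowed. Any smaller target value takes at least as long.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Let $N$ be large, $K\ge3$, $\vartheta\le1/2$ and $\tau\le N^{-1/4}$. Let every run use the standard operator and start with $s\ge\sqrt{2\ln N}$. Then*

$$E_r\ge c\exp\Big(c\min\Big\{\mu,\ \frac{K^2}{N\ln^2K},\ N^{1/4}\Big\}\Big). \tag{24}$$

*Proof.* If $\vartheta\ge e^{-N^{1/4}}$ and $K\ge\frac32K_c$, apply Theorem 1(b) with $\varepsilon=1/2$.

If $K<\frac32K_c$, then (6) gives $H\ge cK/\ln K$. Hence

$$\ln\lambda\ge\ln(1/\vartheta)\ge c\,c_\vartheta^2\ge\frac{cK^2}{N\ln^2K}.$$

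If $\vartheta<e^{-N^{1/4}}$, then $\ln\lambda>N^{1/4}$.

In these last two cases, consider the first $\lambda$ evaluations. Each belongs to the first generation of a run. By the estimate in the proof of Theorem 1(b), each succeeds with probability at most $e^{-N/32}+e^{-\sqrt N/5}$. This gives (24). ∎

As an example, take $K=N^{3/4}$ and $\tau=1/\sqrt{2N}$. The standard operator needs $\exp(\Omega(N^{1/4}))$ evaluations for every $\mu\ge N^{1/4}$ and every $\lambda\ge2\mu$. With $\vartheta=1/2$, the initialization of [1], and a polynomially bounded $\|\mathbf x^{(0)}\|$, the unbiased operator succeeds with high probability in polynomially many evaluations by Theorem 2. The two operators differ only by the factor $e^{-1/(4N)}$.

The following comparison at moderate dimension is heuristic and is not covered by the theorems. Equation (6) is the asymptotic form of the condition

$$c_\vartheta\min_sa(s)=1/2. \tag{25}$$

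The asymptotic form is approached slowly, so (25) should be used for small $N$. For the experiment in [1] with $N=50$, $A=10$ and $\alpha=2\pi$, (11) gives $\min_sa(s)\approx0.834$. Condition (25) is then met at $\vartheta\approx0.63$. In agreement with this value, [1] reports successful runs at $\vartheta=0.6$ and none within the budget at $\vartheta=0.7$.

## VII. CONCLUSION AND OUTLOOK

For large populations and fixed $\vartheta\le1/2$, tuning the standard self-adaptive ES works up to $\alpha^2A\simeq4\sqrt2\,c_\vartheta\sqrt N\ln N$ and no further, within the parameter ranges of Theorems 1 and 2. In particular, for large $N$, the limit $\alpha^2A\to\infty$ taken in [1] lies in a regime where large populations stagnate for every $\tau\le1/\sqrt N$. Stronger selection moves the limit only at the cost given in (24). Removing the bias moves it to at least $\alpha^2A=N$.

Three questions remain. The lower bounds are weak for $\mu=O(\ln N)$, where fluctuations of $\sigma$ may cross the barrier. Learning parameters of constant order are not covered. Finally, Theorem 2 holds over a finite horizon and presumably uses far larger populations than necessary. The smallest sufficient population just below $K_c$ is unknown.

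## APPENDIX A
## SELF-ADAPTATION RESPONSE AT AN ARBITRARY POSITION

### A. Decay of Characteristic Functions

Van der Corput's lemma [11, Ch. VIII, §1.2] states the following. If $\Psi$ is real and smooth, $k\ge2$, and $|\Psi^{(k)}|\ge1$ on $[y_0,y_1]$, then for smooth $\chi$,

$$\Big|\int_{y_0}^{y_1}e^{\mathrm it\Psi}\chi\Big|\le C_k|t|^{-1/k}\Big(|\chi(y_1)|+\int_{y_0}^{y_1}|\chi'|\Big).$$

Divide the line into intervals of length $\pi/2$ centered at the multiples of $\pi/2$. On each of them, $|h'''|\ge2^{-1/2}$ throughout or $|h''''|\ge2^{-1/2}$ throughout. Summation gives, over the line or a half-line and uniformly in $K$,

$$\Big|\int e^{\mathrm ith}\chi\Big|\le C|t|^{-1/4}\int(|\chi|+|\chi'|). \tag{A.1}$$

Every characteristic function satisfies $1-|M(2t)|^2\le4(1-|M(t)|^2)$. A uniform power-law bound on $|M(t)|$ therefore also gives $|M(t)|\le1-c$ for $|t|\ge t_0$, for any fixed $t_0>0$.

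### B. Proof of Lemma 2

The proof uses exponential tilting and Fourier inversion, as in Cramér's method [12]. Write

$$h(x_i+sz)=x_i^2/K+1+\kappa/2+Y_i,\qquad Y_i=\ell_iz+\tfrac\kappa2(z^2-1)-\cos(x_i+sz).$$

Set $\bar u:=\max\{u,1\}$, $w:=\bar u/D$ and $\zeta:=w+\mathrm it$. Then

$$P=\frac1{2\pi}\int_{\mathbb R}\mathrm E\big[e^{-\zeta\sum_iY_i}\big]\,e^{-\zeta uD}\,\frac{\mathrm dt}\zeta. \tag{A.2}$$

By (3), inserting $\|\mathbf z\|^2-N$ into the expectation gives $\partial P$. Absolute convergence follows from the tail estimate below.

**Small quantities.** One has

$$\bar u\le C\min\{N^{1/8},c_\vartheta\sqrt{\ln N}\},\qquad w\le2\bar u/\sqrt N,\qquad\kappa\le1/H.$$

Put

$$\beta_i:=w\ell_i,\quad\nu_i:=t\ell_i,\quad m_i:=\min\{\nu_i^2,1\},\quad\omega_i:=H^{-1-\delta}+\kappa(|\beta_i|+\beta_i^2),$$

and let $m:=\sum_im_i$ and $\Omega:=\sum_i\omega_i$. Since $\sum_i\beta_i^2=\bar u^2\rho$, one obtains $\Omega\le NH^{-1-\delta}+C\sqrt{\ln N}$ and

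$$\kappa^2\le\omega_i,\quad\sum_i\omega_i^2=o(1),\quad\bar u\sqrt N\kappa\le C\sqrt{\ln N},\quad\Theta:=\frac{\bar u(\Omega+\bar u^2)}{\sqrt N}=O(N^{-\delta/3}). \tag{A.3}$$

**One coordinate.** Substitute $z-\beta_i$ for $z$. After extracting the factor $e^{\beta_i^2/2+\mathrm i\nu_i\beta_i}$, the expectations of $e^{-\zeta Y_i}$ and $(z^2-1)e^{-\zeta Y_i}$ become

$$M_i=\mathrm E[e^{-\mathrm i\nu_iz-\zeta B_i}],\qquad X_i=\mathrm E[((z-\beta_i)^2-1)e^{-\mathrm i\nu_iz-\zeta B_i}],$$

where

$$B_i=\tfrac\kappa2((z-\beta_i)^2-1)-\cos(x_i-s\beta_i+sz).$$

By (A.3), $|B_i|\le C(1+\kappa z^2)$. The comparison values are

$$M_i^0=e^{-\nu_i^2/2+\zeta^2/4},\qquad X_i^0=(\zeta^2\ell_i^2-\zeta\kappa)M_i^0.$$

Let $|t|\le t_0$, where $t_0$ is a small absolute constant. For $p(z)\in\{1,z,z^2-1\}$, expanding $e^{-\zeta B_i}$ gives

$$\mathrm E[p\,e^{-\mathrm i\nu_iz-\zeta B_i}]=\Big(1+\frac{\zeta^2}4\Big)\mathrm E[p\,e^{-\mathrm i\nu_iz}]-\zeta T_1(\nu_i)+\frac{\zeta^2}2T_2(\nu_i)+O(|\zeta|^3),$$

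where $T_1(\nu)=\mathrm E[pB_ie^{-\mathrm i\nu z}]$ and $T_2(\nu)=\mathrm E[p(B_i^2-\frac12)e^{-\mathrm i\nu z}]$. Both functions are bounded and have bounded second derivatives.

For $k\le3$ and every real $y$, one has $|\mathrm E[z^k\cos(y+sz)]|\le Cs^3e^{-s^2/2}$. Together with (9) and $\cos^2y-\frac12=\frac12\cos2y$, this gives

$$T_1(0)=\kappa\mathbf 1_{\{p=z^2-1\}}+O(\omega_i),\qquad T_1'(0),\ T_2(0),\ T_2'(0)=O(\kappa+\omega_i).$$

Use Taylor's formula for $|\nu_i|\le1$ and boundedness otherwise. Since $\kappa|\nu_i|\le\omega_i+\nu_i^2$, the result is

$$T_j(\nu_i)=T_j(0)+O(\omega_i+m_i).$$

Now expand $(z-\beta_i)^2-1$ in the three polynomials and use $\kappa|\zeta|\le\omega_i+|\zeta|^2$. With $R_i:=|\zeta|(\omega_i+|\zeta|^2+m_i)$, this yields

$$|M_i-M_i^0|\le CR_i,\qquad|X_i-X_i^0|\le C(1+\beta_i^2)R_i,\qquad|X_i^0|\le C(\beta_i^2+m_i+|\zeta|\kappa). \tag{A.4}$$

**Products.** One has $|M_i^0|\le e^{w^2/4}(1-c(t^2+m_i))$. For small $t_0$, (A.4) and Young's inequality give

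$$|M_i|\le\exp\Big(\frac{w^2}4-c(t^2+m_i)+Cw(\omega_i+w^2)+C(\omega_i+w^2)^2\Big).$$

By (A.3), the last two terms sum over $i$ to $o(1)$. Any product of factors $M_i$ or $M_i^0$ that omits at most two indices is therefore bounded in modulus by

$$L(t):=Ce^{Nw^2/4}e^{-c(Nt^2+m)}.$$

Let $M=\prod_iM_i$ and $X=\sum_iX_i\prod_{j\ne i}M_j$, and define $M^0,X^0$ likewise. Telescoping with (A.4) gives

$$|M-M^0|\le CL\sum_iR_i,\qquad|X-X^0|\le CL\,(1+\bar u^2\rho+m+N|\zeta|\kappa)\sum_iR_i. \tag{A.5}$$

Here $\sum_iR_i\le|\zeta|(\Omega+2\bar u^2+Nt^2+m)$.

The extracted factors, the term $e^{-\zeta uD}$ in (A.2), and the term $e^{Nw^2/4}$ in $L$ have combined modulus

$$e^{\bar u^2/2-\bar uu}\le C\bar u\,\Phi(-u).$$

Powers of $m$ and $\sqrt N|t|$ are absorbed by $e^{-c(Nt^2+m)}$, and integration in $t$ contributes $O(N^{-1/2})$. The errors from $|t|\le t_0$ are thus at most

$$C\Theta\,\Phi(-u)\quad\text{for }P,\qquad C\Theta\sqrt{\ln N}\,(1+\bar u^2\rho)\,\Phi(-u)\quad\text{for }\partial P.$$

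By (A.3), both have the size claimed in (10).

**Tails.** At $t=0$ one has $M_i=1+o(1)$. The ratio of $|M_i|$ to this value is the modulus of the characteristic function of $h$ under a tilted density. That density is proportional to $e^{w\cos y}$ times a Gaussian density of variance $s^2/(1+w\kappa)\ge1$. By (A.1), the ratio is at most $\min\{1-c,C|t|^{-1/4}\}$ for $|t|\ge t_0$.

Since $|X_i|\le C\bar u^2$, this range contributes at most $e^{-cN}\Phi(-u)$ to either integral. The same bound holds for the Gaussian comparison terms.

**Main terms.** After the extracted factors are restored, $M^0$ and $X^0$ become

$$e^{\zeta^2D^2/2}\qquad\text{and}\qquad(\zeta^2\|\boldsymbol\ell\|^2-\zeta N\kappa)\,e^{\zeta^2D^2/2}.$$

Their integrals in (A.2) are $\Phi(-u)$ and $\phi(u)(u\rho-N\kappa/D)$, respectively. This proves (10). ∎

## APPENDIX B
## SELF-ADAPTATION RESPONSE AT THE OPTIMIZER

This appendix proves Lemma 3. Put

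$$Y:=\frac{h(sz)-\mathrm E[h(sz)]}{\sqrt v},\qquad r:=\frac d{\sqrt v}=\mathrm E[(z^2-1)Y].$$

Then $a=\sqrt Nr$, $0<r\le\sqrt2$, and $|Y|\le C(1+z^2)$ uniformly in $s$ and $K$.

### A. Bounds on $a$

If $s\le1$ or $\kappa\ge1$, then $r\ge c$. Otherwise $v\asymp1$ and

$$d\ge\max\{2s^2/N,\ e^{-s^2/2}\}\ge(\ln N)/N.$$

This proves the lower bound on $a$.

Differentiating (11) gives

$$\partial v=2\kappa^2+2s^2e^{-s^2}(1-e^{-s^2})+\kappa s^2(4-s^2)e^{-s^2/2}.$$

Each term is $O(d\sqrt v)$, so $|\partial v|/v\le Cr$. Moreover,

$$|\partial d|/d\le2+\min\{s^2,\ Ks^2e^{-s^2/2}\}\le C\ln N.$$

Hence $|\partial\ln a|\le C\ln N$.

### B. Uniform Decay

Let $M(t):=\mathrm E[e^{\mathrm itY}]$ and $t':=t/\sqrt v$. The following three cases show that $|M(t)|\le C|t|^{-1/10}$ for $|t|\ge1$.

If $s\ge1$ and $\kappa\le1$, then $v\asymp1$, and (A.1) applies directly.

If $s\le1$, then $\sqrt v\asymp s^2$. On $|sz|\le1$, the second derivative of $Y$ in $z$ is at least $c$, so this range contributes $O(|t|^{-1/2})$. On $|sz|\ge1$, the density of $sz$ has uniformly bounded variation. By (A.1), that range contributes $O(|t'|^{-1/4})=O(|t|^{-1/4})$.

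If $s\ge1$ and $\kappa\ge1$, then $\sqrt v\asymp\kappa$, and (A.1) gives $|M|\le C|t'|^{-1/4}$. For a second bound, expand $e^{-\mathrm it'\cos y}$ in a Fourier series. By Parseval's identity and the Cauchy–Schwarz inequality, its coefficients have absolute sum at most $C(1+|t'|)$. For every integer $k$,

$$\big|\mathrm E[e^{\mathrm it'\kappa z^2/2+\mathrm iksz}]\big|\le(1+t'^2\kappa^2)^{-1/4}\le C|t|^{-1/2}.$$

Thus $|M|\le C(1+|t'|)|t|^{-1/2}$. Use the first bound if $|t'|\ge|t|^{2/5}$, and the second otherwise.

### C. Inversion

Let $X(t):=\mathrm E[(z^2-1)e^{\mathrm itY}]$. Write the event $F\le q$ as $\sum_iY_i\le y\sqrt N$, where the $Y_i$ are independent copies of $Y$. Equation (3) and Fourier inversion give

$$\partial P=-\frac N{2\pi}\int_{\mathbb R}X(t)M(t)^{N-1}e^{-\mathrm ity\sqrt N}\,\frac{\mathrm dt}{\mathrm it}. \tag{B.1}$$

Since $\mathrm E[(z^2-1)Y^2]=\partial v/v=O(r)$, one has for $|t|\le t_0$

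$$X(t)=\mathrm itr+O(rt^2+|t|^3),\qquad M(t)^{N-1}=e^{-Nt^2/2}+O\big((t^2+N|t|^3)e^{-cNt^2}\big).$$

By the uniform decay, the range $|t|>t_0$ contributes $O(e^{-cN})$. The leading term of (B.1) is $-a\phi(y)$. The remaining error is at most

$$CN\int_{\mathbb R}(r|t|+t^2+rN|t|^3)\,e^{-cNt^2}\,\mathrm dt=O(r+N^{-1/2}),$$

which is $o(a)$ by the lower bound on $a$.

Finally, the Berry–Esseen inequality [12] gives $|P-\Phi(y)|\le C\,\mathrm E|Y|^3/\sqrt N$. Since $I$ is uniformly continuous, $\phi(y)=I(P)+o(1)$. This proves (12). ∎
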